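# Sharp limits to the equivalence of spectral density and regression estimation

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62B15, 62M15, 62G20

*Key words and phrases.* Spectral density, Le Cam's distance, asymptotic nonequivalence, heteroscedastic regression, cube root transform.

**Abstract.** Golubev and Nussbaum approximated the periodic (Whittle) version of a stationary Gaussian sample of length $n$ by Gaussian regression at $N/2$ frequencies, for the spectral density itself or for its logarithm. We find the exact order of Le Cam's distance for these two scales and for every other power scale. The result covers all even $N\le n$ and Sobolev classes of any smoothness $\beta>1/2$, with densities bounded away from zero. In this setting the untransformed regression can be made asymptotically equivalent if and only if $\beta>(1+\sqrt{17})/8$. For $\beta>1$ and the best choice of $N$, the cube root gives a strictly better rate than the logarithm or any other power.

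## 1 Introduction and main results

A common way to estimate a spectral density is to average the periodogram over short frequency bands and to treat the averages, or a transform of them, as Gaussian regression data. We ask how the accuracy of such a regression model depends on the number of frequencies and on the transform.

Let $\mathcal E^n$ be the experiment given by a sample $y(1),\dots,y(n)$ from a real, centered, stationary Gaussian process with spectral density $f$ and covariances $B[k]=\int_{-\pi}^{\pi}e^{\mathrm ik\lambda}f(\lambda)\,d\lambda$. Fix $\beta>1/2$, $0<m<M$ and $Q>0$. The parameter set of every experiment below is the class $\Sigma$ of all even $f$ with

$$m\le f\le M,\qquad \sum_{k\ge1}k^{2\beta}B^2[k]\le Q .$$

The deficiency of $(P_f)$ with respect to $(P'_f)$ is $\delta=\inf_T\sup_f\|TP_f-P'_f\|_{TV}$, where $T$ runs over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies.

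Let $\Lambda_d=\{(2s-1-d)\pi/d:\ 1\le s\le d\}$ be the symmetric grid with step $2\pi/d$, and let $\Lambda_d^+$ be its positive part. The *periodic experiment* $\tilde{\mathcal E}^n$ consists of independent $\mathcal N(0,f(\lambda))$ variables, $\lambda\in\Lambda_n$. Its likelihood is Whittle's.

For real $a$ consider the power scale $\psi_a(x)=x^a/a$, with $\psi_0=\log$, as in Box and Cox (1964). Let $\mathcal R_a^{n,N}$ be the regression experiment

$$Y_\lambda=\psi_a(f(\lambda))+\sqrt{\frac Nn}\,f^a(\lambda)\,\xi_\lambda,\qquad\lambda\in\Lambda_N^+, \tag{1}$$

with independent standard normal $\xi_\lambda$.

Golubev and Nussbaum (1998) introduced the cases $a=1$ and $a=0$. They proved that both are asymptotically equivalent to $\tilde{\mathcal E}^n$ if $\beta>1$, $n/N^{2\beta}\to0$ and $N^2\le n/\log^{1+\epsilon}n$. The last condition comes from their local limit theorem for empirical covariances, and it is what forces $\beta>1$.

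Other work has concentrated on the logarithmic white noise experiment $\mathcal G^\nu$,

$$dZ(\lambda)=\log f(\lambda)\,d\lambda+\sqrt{2\pi/\nu}\;dW(\lambda),\qquad\lambda\in[0,\pi]. \tag{2}$$

By Grama and Nussbaum (1998) and Golubev, Nussbaum and Zhou (2010), $\mathcal E^n$ is asymptotically equivalent to $\mathcal G^n$ for $\beta>1/2$, under an additional Hölder or Besov $B_{6,6}$ condition. One might therefore expect both regression models to remain valid down to $\beta=1/2$. For $a=1$ this is false. Put

$$r_a(n,N)=n^{1/2}N^{-\beta}+a^2N\,n^{-\frac{4\beta+1}{4\beta+2}}+|1-3a|\,n^{-\frac{2\beta-1}{4\beta+2}} . \tag{3}$$

The positive constants $c,C$, and those implicit in $\asymp$, may depend on $a,\beta,m,M,Q$.

**Theorem 1** *Let $\beta>1/2$ and $a\in\mathbf R$. For all sufficiently large $n$ and all even $N\le n$,*

$$c\min\{1,r_a(n,N)\}\le\Delta(\tilde{\mathcal E}^n,\mathcal R_a^{n,N})\le C\min\{1,r_a(n,N)\}.$$

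*The lower bound also holds for odd $N\le n$. If $a\ne1/3$, the same assertions hold with $\mathcal E^n$ in place of $\tilde{\mathcal E}^n$.*

The first term of (3) is due to aliasing. The third is due to skewness: to leading order, the third moment of the score for $\log f$ divided by its variance is $2$ in $\tilde{\mathcal E}^n$ and $6a$ in (1). The second arises because the noise level in (1) is itself informative. Indeed, the regression is worth a time series of length $n+2a^2N$.

**Theorem 2** *Let $\beta>1/2$ and $a\in\mathbf R$. For all sufficiently large $n$ and all even $N\le n$,*

$$\Delta(\mathcal E^n,\mathcal G^n)+\Delta(\tilde{\mathcal E}^n,\mathcal G^n)\le Cn^{-\frac{2\beta-1}{4\beta+2}},\qquad \Delta(\mathcal R_a^{n,N},\mathcal G^{n+2a^2N})\le C\Big(n^{-\frac{2\beta-1}{4\beta+2}}+n^{1/2}N^{-\beta}\Big).$$

In particular $\Delta(\mathcal E^n,\tilde{\mathcal E}^n)\to0$. Comparing exponents in (3) now gives the exact range of validity of the two models of Golubev and Nussbaum.

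**Corollary 1** *Let $\beta>1/2$ and let $N_n\le n$ be even. For $a\neq0$, the experiment $\mathcal R_a^{n,N_n}$ is asymptotically equivalent to $\mathcal E^n$, or to $\tilde{\mathcal E}^n$, if and only if*

$$N_n\,n^{-\frac1{2\beta}}\to\infty\qquad\text{and}\qquad N_n\,n^{-\frac{4\beta+1}{4\beta+2}}\to0 .$$

*Such a sequence exists if and only if*

$$\beta>\frac{1+\sqrt{17}}8=0.6403\ldots$$

*Otherwise the distance stays bounded away from zero uniformly over all $N\le n$, even or odd. For $a=0$ the first condition on $N_n$ alone is necessary and sufficient.*

The first two terms of (3) balance at $N\asymp n^{(3\beta+1)/((\beta+1)(2\beta+1))}$. This gives the best accuracy of each scale.

**Corollary 2** *Let $\beta>1/2$ and*

$$\gamma_0=\frac{2\beta-1}{4\beta+2},\qquad\gamma_1=\frac{(4\beta^2-\beta-1)_+}{2(\beta+1)(2\beta+1)} .$$

*The minimum of $\Delta(\tilde{\mathcal E}^n,\mathcal R_a^{n,N})$ over even $N\le n$ has order $n^{-\gamma_0}$ for $a=0$, order $n^{-\gamma_1}$ for $a=1/3$, and order $n^{-\min(\gamma_0,\gamma_1)}$ for all other $a$.*

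We have $\gamma_1>\gamma_0$ exactly when $\beta>1$. As $\beta\to\infty$, $\gamma_0\to1/2$ while $\gamma_1\to1$. Thus for smooth spectra the variance stabilizing scale is not the best one. The cube root of Wilson and Hilferty (1931) nearly squares its error when $\beta$ is large.

**Remark 1** The threshold in Corollary 1 belongs to the noise level in (1), which is that of the averaged periodogram. By Theorem 2 it can be removed by adding noise. For $a=1$ and even $N\le n/3$, replacing $N/n$ by $N/(n-2N)$ gives equivalence whenever $n/N^{2\beta}\to0$.

**Remark 2** For $a=1/3$ we prove rates faster than $n^{-\gamma_0}$ only for the periodic experiment, not for $\mathcal E^n$.

The closest result on rates is that of Ray and Schmidt-Hieber (2018). For density estimation on Hölder classes against white noise, they obtained the lower bound $n^{-\gamma_0}$ and matched it for $1/2<\beta\le1$. Our lower bound uses product priors, as did Brown and Zhang (1998), and takes from Ray and Schmidt-Hieber the idea of making them asymmetric. Carter (2007) treats regression with unknown variance when the mean and variance are unrelated functions.

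The main tool for the upper bounds is an explicit flow that preserves Gaussian measure and moves information from the variances into the means (Lemma 4). It applies for all $N\le n$. The cube root case also needs a non-Gaussian local limit theorem for up to $n^{2/3-\epsilon}$ empirical covariances, which underlies Lemma 7.

## 2 Localization

From now on $n$ is large, and

$$K=\lceil n^{1/(2\beta+1)}\rceil,\qquad\eta=\sqrt{K/n}\asymp K^{-\beta},\qquad\rho=K/\sqrt n\asymp K^{1/2-\beta}.$$

Thus $r_a\asymp\sqrt nN^{-\beta}+a^2N\sqrt K/n+|1-3a|\rho$.

Functions of $\lambda$ are even and $2\pi$-periodic. We write $\|\cdot\|_q$ for the norm of $L_q([0,\pi],d\lambda/\pi)$ and $\|\cdot\|_{(t)}$ for the Sobolev norm of order $t$. If $\psi$ is smooth on $(0,\infty)$, then $\|\psi(f)\|_{(\beta)}$ is bounded on $\Sigma$; see Runst and Sickel (1996, Chapter 5).

For covariance matrices with eigenvalues in $[c,C]$, Pinsker's inequality gives

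$$\|\mathcal N(\mu,A)-\mathcal N(\mu',A')\|_{TV}\le C(|\mu-\mu'|+\|A-A'\|_F), \tag{4}$$

where $\|\cdot\|_F$ is the Frobenius norm. If $\mu=\mu'$, the left side is at least $c\min\{1,\|A-A'\|_F\}$; see Devroye, Mehrabian and Reddad (2018, Theorem 1.1).

Call a design $x_1\le\dots\le x_d$ in $[0,\pi]$ *regular* if $|x_s-\pi s/d|\le C/d$ and $d\ge cn^{1/(2\beta)}$. Examples are the absolute values of the points of $\Lambda_n$, and $\Lambda_N^+$ for $N\ge n^{1/(2\beta)}$. The odd-numbered and the even-numbered points of a regular design are again regular. Put $\|h\|_{q,d}^q=d^{-1}\sum_s|h(x_s)|^q$. A *block* is a set of consecutive indices. Fix $1/2<\beta_0<\beta_1<\min\{1,\beta\}$.

**Lemma 1** *Let the design be regular and $\|h\|_{(\beta)}\le C$.*

(a) *For disjoint blocks $J$ of at most $\ell$ points, $\sum_J(\operatorname{osc}_Jh)^2\le C(\ell/d)^{2\beta_1-1}\|h\|_{(\beta_1)}^2$.*

(b) *Let $h_L$ be the part of $h$ with frequencies at least $L$, where $1\le L\le d$. Then $\|h_L\|_2+\|h_L\|_{2,d}\le CL^{-\beta}$ and $\|h_L\|_\infty\le CL^{1/2-\beta}$.*

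(c) *For $q=2,4$ we have $\|h\|_{q,d}+\eta\asymp\|h\|_q+\eta$.*

(d) *Let $w\ge1$. If $\|h\|_2\le w\eta$, then $\|h\|_{(t)}\le CwK^t\eta$ for $0\le t\le\beta$, and $\|h\|_\infty\le Cw\rho$. If $\|h\|_4\le w\eta$, then $\|h\|_\infty\le Cw\rho/\log n$.*

*Proof.* On an interval $J$ the rescaled Sobolev embedding reads

$$(\operatorname{osc}_Jh)^2\le C|J|^{2\beta_1-1}\iint_{J\times J}\frac{(h(x)-h(y))^2}{|x-y|^{1+2\beta_1}}\,dx\,dy .$$

Over intervals with bounded overlap the double integrals add up to at most $C\|h\|^2_{(\beta_1)}$. This proves (a). Intervals of length $1/d$ around the design points give $\|h_L\|_{2,d}\le C\|h_L\|_2+Cd^{-\beta_1}\|h_L\|_{(\beta_1)}$, and (b) follows from the Fourier series.

For a trigonometric polynomial $P$ of degree at most $L$, Bernstein's inequality yields

$$\big|\|P\|_{q,d}^q-\|P\|_q^q\big|\le\frac Cd\int|P|^{q-1}|P'|\le\frac{CL}d\|P\|_q^q . \tag{5}$$

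Apply this to $h-h_L$, with $L$ a small multiple of $d$. By (b), the norms of $h_L$ occurring in (c) are at most $Cd^{1/4-\beta}\le C\eta$. This proves (c).

For (d), split $h$ at frequency $K$. For its last assertion split at $K^{3/2}$ instead: Nikolskii's inequality gives $\|h\|_\infty\le C(K^{3/8}w\eta+\rho^{3/2})$. ■

The next estimator is of the multiresolution minimum distance type studied by Nemirovski (2000).

**Lemma 2** *On a regular design observe $X_s=\psi(f(x_s))+e_s$, where $\psi$ is smooth and $\psi'>0$. Suppose that for every $p$ the average of any $\ell$ of the errors $e_s$ has $L_p$-norm at most $C_p\sqrt{d/(n\ell)}$. Then there is a $\Sigma$-valued estimator with $\sup_f\mathbf E_f\|\hat f-f\|_4^4\le C\eta^4$.*

*Proof.* Choose $j_*$ with $2^{j_*}\asymp d/K$. For $0\le j\le j_*$ let $A_j$ be the averaging operator of a partition into blocks with lengths in $[2^{j_*-j},2^{j_*-j+1})$. Then $A_{j_*}$ is the identity. Take $p>4$ so large that $\theta=(p-4)/(2p-4)$ satisfies $\beta_1\theta>\beta_0(1-\theta)$. Let $\hat f$ minimize

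$$D(g)=\max_j2^{-j\beta_0}\|A_j(X-\psi(g))\|_{p,d}$$

over the compact set $\Sigma$.

Since $\mathbf E\|A_je\|_{p,d}^p\le C(2^{j/2}\eta)^p$, the variable $W=1+D(f)/\eta$ has $\mathbf EW^p\le C$. For $h=\psi(\hat f)-\psi(f)$, minimality, Lemma 1(a) and interpolation of Sobolev norms give

$$\|A_jh\|_{p,d}\le2^{j\beta_0+1}W\eta,\qquad\|h-A_jh\|_{2,d}\le C2^{-j\beta_1}\eta^{\beta_1/\beta}\|h\|_2^{1-\beta_1/\beta}.$$

The case $j=0$ and Lemma 1(c) imply $\|h\|_2\le CW\eta$. As $1/4=\theta/2+(1-\theta)/p$, Hölder's inequality then gives

$$\|A_{j+1}h-A_jh\|_{4,d}\le CW\eta\,2^{j(\beta_0(1-\theta)-\beta_1\theta)} .$$

Sum over $j$ and use Lemma 1(c) again. ■

We globalize by the two-stage argument of Nussbaum (1996).

**Lemma 3** *Suppose that for $i=1,2$ there are kernels $T_{i,g}$, measurable in $g\in\Sigma$, which carry the law under $f$ in $\mathcal A_i$ to within $\epsilon(f,g)$ of that in $\mathcal B_i$. If $\mathcal A_1$ and $\mathcal B_2$ admit $\Sigma$-valued estimators with $\sup_f\mathbf E_f\epsilon(f,\hat f)\le\epsilon$, then $\delta(\mathcal A_1\otimes\mathcal A_2,\mathcal B_1\otimes\mathcal B_2)\le2\epsilon$.*

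*Proof.* Estimate $f$ from $\mathcal A_1$ and apply $T_{2,\hat f}$ to the second factor. This produces $\mathcal A_1\otimes\mathcal B_2$ up to $\epsilon$. Then estimate $f$ from $\mathcal B_2$ and transform the first factor. ■

## 3 The regression model

For $h\in\mathbf R^d$ let $P_h^{u,v}$ be the law of the independent variables

$$y_s=u\,\frac{e^{vh_s}-1}v+e^{vh_s}\xi_s,\qquad s=1,\dots,d, \tag{6}$$

where the fraction means $h_s$ if $v=0$. The Fisher information for $h_s$ is $I=u^2+2v^2$.

Given $g\in\Sigma$, an affine change of each observation brings our models to the form (6), with $h_s=\log(f/g)(x_s)$. For $\mathcal R_a^{n,N}$ we get $(u,v)=(\sqrt{n/N},a)$, and for $\tilde{\mathcal E}^n$ we get $(u,v)=(0,1/2)$.

Let $\mathcal D_j$ be the family of blocks $\{(i-1)2^j+1,\dots,i2^j\}$ contained in $\{1,\dots,d\}$. With $\bar h_J$ the mean of $h$ over $J$, put

$$\omega_J^2(h)=\frac1{|J|}\sum_{s\in J}(h_s-\bar h_J)^2,\qquad\Omega(h)=\sum_{j\ge1}\Big(\sum_{J\in\mathcal D_j}\omega_J^2(h)\Big)^{1/2}.$$

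We write $|h|_q$ for the unnormalized $\ell_q$-norm.

**Lemma 4** *Let $u\ge0$, $|v|\le v_0$ and $I=u^2+2v^2\ge1/2$. There is a diffeomorphism $\Phi$ of $\mathbf R^d$, depending only on $d,u,v$, such that for all $h$*

$$\|\Phi P_h^{u,v}-P_h^{\sqrt I,0}\|_{TV}\le C(v_0)\Big\{\Omega(h)+\sqrt{\log2d}\,|h|_\infty+\sqrt I\,|h|_4^2\Big\}.$$

This is proved in the appendix. Terms analogous to the first and third occur in the Haar quantile coupling of Brown, Carter, Low and Zhang (2004).

*Proof of Theorem 2 for $\tilde{\mathcal E}^n$ and $\mathcal R_a^{n,N}$.* We may assume $N\ge n^{1/(2\beta)}$. Split the design into its odd-numbered and even-numbered points. On each half, $Id\asymp n$. Let $w=1+\|f-g\|_4/\eta$. By Lemma 1, with $t=d2^{-j}/K$,

$$\sum_{J\in\mathcal D_j}\omega_J^2(h)\le Cw^2K\eta^2\min\{t,\ t^{1-2\beta_1}\}.$$

Hence $\Omega(h)\le Cw\rho$. The same lemma gives $\sqrt{\log2d}\,|h|_\infty\le Cw\rho$ and $\sqrt I|h|_4^2\le Cw^2\sqrt n\,\eta^2=Cw^2\rho$.

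So on each half, $\Phi$ and $\Phi^{-1}$ pass with error $Cw^2\rho$ between our experiment and the shift model $\log f(x_s)+I^{-1/2}\xi_s$. Lemma 2 applies in all these models; in $\tilde{\mathcal E}^n$ we use the squared observations. By Lemma 3, the experiment is within $C\rho$ of the shift model on the whole design.

Since $f$ is an even function and $N$ is even, this shift model is equivalent to

$$Z_\lambda=\log f(\lambda)+\sqrt{2d/\nu}\;\xi_\lambda,\qquad\lambda\in\Lambda_d ,$$

where $(d,\nu)=(N,n+2a^2N)$ for the regression and $(d,\nu)=(n,n)$ for $\tilde{\mathcal E}^n$.

We compare it with $\mathcal G^\nu$ as in Rohde (2004). Let $\varphi_0=1$ and $\varphi_k=\sqrt2\cos k\lambda$. By Lemma 1(b), truncating $\log f=\sum\theta_k\varphi_k$ to $k<d/2$ changes the law in either model by at most $C\sqrt n\,d^{-\beta}$. The remaining $\varphi_k$ are orthonormal on $\Lambda_d$, so both truncated models reduce by sufficiency to $\theta_k+\sqrt{2/\nu}\,\xi_k$, $k<d/2$. Finally, for $d=n$ we have $\sqrt n\,d^{-\beta}\le\rho$. ■

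We shall also use that, for $\nu,\nu'\asymp n$,

$$\Delta(\mathcal G^\nu,\mathcal G^{\nu'})\le C\sqrt K\,|\nu-\nu'|/n . \tag{7}$$

To see this, keep the observed coefficients with $k\le K$ and multiply the others by $\sqrt{\nu/\nu'}$. By (4), the wrong variances in the first group cost $C\sqrt K|\nu-\nu'|/n$. The wrong means in the second cost $C\sqrt nK^{-\beta}|\nu-\nu'|/n$, which has the same order.

## 4 The stationary experiment

This section is a quantitative version of the bracketing argument of Golubev, Nussbaum and Zhou (2010).

Let $B_f^n$ be the Toeplitz covariance matrix of $\mathcal E^n$. After a fixed linear transformation, the data of $\tilde{\mathcal E}^n$ have the covariance matrix $\tilde B_f^n$ with entries

$$\frac{2\pi}n\sum_{\lambda\in\Lambda_n}e^{\mathrm i(j-k)\lambda}f(\lambda)=\sum_{p\in\mathbf Z}(-1)^{(n-1)p}B[j-k+pn].$$

Let $\tilde B_f^{n,r}$ be the upper left $n\times n$ corner of $\tilde B_f^{n+r}$. For any even $f$, not necessarily positive, and $0\le r\le n$,

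$$\|B_f^n-\tilde B_f^{n,r}\|_F^2\le C\sum_{k>r}kB^2[k]+Cn^{1-2\beta}\|f\|_{(\beta)}^2 . \tag{8}$$

Indeed, a lag $0\le k<n$ occurs at most $2(n-k)$ times. The term $p=-1$ is $\pm B[n+r-k]$ and gives the first sum. The terms $p\ne0,-1$ have indices of size at least $|p|n/2$, and the Cauchy–Schwarz inequality bounds their contribution by the second term. From (4) and (8),

$$\delta(\tilde{\mathcal E}^{n+r},\mathcal E^n)\le Cr^{1/2-\beta},\qquad1\le r\le n. \tag{9}$$

*Proof of Theorem 2 for $\mathcal E^n$.* Take $r=K$ in (9). Since $K^{3/2}/n\le\rho$, Section 3 and (7) give $\delta(\mathcal G^n,\mathcal E^n)\le C\rho$.

Conversely, keep the first and the last $l=\lfloor(n-K)/2\rfloor$ observations. Their cross-covariance matrix has squared Frobenius norm at most $\sum_{k>K}kB^2[k]\le C\rho^2$. Hence $\delta(\mathcal E^n,\mathcal E^l\otimes\mathcal E^l)\le C\rho$.

Given $g\in\Sigma$, multiply the data of $\mathcal E^l$ by $T=(\tilde B_g^l)^{1/2}(B_g^l)^{-1/2}$. The square root is Lipschitz in Frobenius norm on matrices with eigenvalues at least $c$, so (8) gives $\|T-\mathrm{Id}\|_F\le C$. By (8) and Lemma 1(d),

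$$\begin{aligned}\|TB_f^lT^\top-\tilde B_f^l\|_F&=\|TB^l_{f-g}T^\top-\tilde B^l_{f-g}\|_F\\&\le C\big(\|f-g\|_\infty+\|f-g\|_{(1/2)}+n^{1/2-\beta}\big)\le C\rho\,(1+\|f-g\|_2/\eta).\end{aligned}$$

In $\mathcal E^l$ the unbiased empirical covariances of lags up to $K$ have variance $O(1/n)$. Projecting the corresponding Fourier sum onto the closed convex set $\Sigma$ gives $\mathbf E\|\hat f-f\|_2\le C\eta$. In $\tilde{\mathcal E}^l$ we use Lemma 2.

Lemma 3 now yields $\delta(\mathcal E^l\otimes\mathcal E^l,\tilde{\mathcal E}^l\otimes\tilde{\mathcal E}^l)\le C\rho$. The last experiment is within $C\rho$ of $\mathcal G^{2l}$, and so, by (7), of $\mathcal G^n$. ■

Combining Theorem 2 with (7), we have for every $a$ and even $N\le n$

$$\Delta(\tilde{\mathcal E}^n,\mathcal R_a^{n,N})+\Delta(\mathcal E^n,\mathcal R_a^{n,N})\le C\big(\sqrt nN^{-\beta}+a^2N\sqrt K/n+\rho\big). \tag{10}$$

This is the upper bound of Theorem 1 for $a\ne1/3$.

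## 5 The lower bound

Here $N$ may be even or odd. Let $f_0$ be the constant $(m+M)/2$.

**Lemma 5** *If $N\le n/2$, the deficiency of $\mathcal R_a^{n,N}$ with respect to either $\mathcal E^n$ or $\tilde{\mathcal E}^n$ is at least $c\min\{1,\sqrt nN^{-\beta}\}$.*

*Proof.* Let $t(\lambda)=\cos(N\lambda/2)$ for even $N$, and $t(\lambda)=\sin(N\lambda/2)\sin(\lambda/2)$ for odd $N$. For small $c$, the function $f_1=f_0+cN^{-\beta}t$ lies in $\Sigma$. It agrees with $f_0$ on $\Lambda_N$, so the two regression laws coincide.

In $\mathcal E^n$ and in $\tilde{\mathcal E}^n$ the covariance matrices for $f_0$ and $f_1$ differ by order $\sqrt nN^{-\beta}$ in Frobenius norm. The deficiency is at least half the total variation distance between the corresponding laws. ■

**Lemma 6** *Let $n^{1/(2\beta)}\le N\le n$ and $\varepsilon=a^2N/n+|1-3a|\eta$. Suppose that $n'=n$, or that $a\ne1/3$ and $n'=n+\lceil\sqrt n\rceil$. Then*

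$$\delta(\tilde{\mathcal E}^{n'},\mathcal R_a^{n,N})\ge c\min\{1,\sqrt K\varepsilon\}.$$

*Proof.* Uniformly in $N$, both $\eta^2$ and $n'/n-1$ are $o(\varepsilon)$.

*The subfamily.* Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and $\int\chi^2=2$. For $\omega\in\{0,1\}^K$ put

$$\log f_\omega(\lambda)=\log f_0+b\eta\sum_{j=1}^K\omega_j\,\chi(K|\lambda|/\pi-j+1).$$

The perturbation has Sobolev norm at most $Cb\eta K^\beta\le Cb$, so $f_\omega\in\Sigma$ for a small constant $b>0$. Let the $\omega_j$ be independent with $\mathbf P(\omega_j=1)=p$, where $p=3/4$ if $a\le1/3$ and $p=1/4$ otherwise.

Both experiments split into $K$ independent parts. The $j$th part tests $P_0^{u,v}$ against $P_h^{u,v}$, where $h_s$ are the values of the $j$th bump at the design points. In $\tilde{\mathcal E}^{n'}$ put

$$\vartheta=(u^2+2v^2)\sum_sh_s^2,\qquad\tau=(6u^2v+8v^3)\sum_sh_s^3 ,$$

and let $\vartheta',\tau'$ be the same quantities for the regression. Since $\chi$ is smooth with compact support and $N/K$ exceeds a positive power of $n$, these Riemann sums equal their integrals up to $O(1/n)$. Up to this error,

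$$\vartheta=b^2\frac{n'}n,\quad\vartheta'=b^2\Big(1+\frac{2a^2N}n\Big),\quad\tau=b^3\eta\frac{n'}n\int\chi^3,\quad\tau'=b^3\eta\Big(3a+\frac{4a^3N}n\Big)\int\chi^3 .$$

Therefore

$$\vartheta'-\vartheta=2b^2a^2N/n+o(\varepsilon),\qquad\tau-\tau'=(1-3a)\,b^3\eta\int\chi^3+o(\varepsilon). \tag{11}$$

*One part.* Under $\omega_j=0$ the log-likelihood ratio is $L=\sum_s\{m_s+\alpha_s\xi_s+\gamma_s(\xi_s^2-1)\}$, where

$$\gamma_s=\frac{1-e^{-2vh_s}}2,\qquad\alpha_s=ue^{-2vh_s}\frac{e^{vh_s}-1}v,\qquad m_s=\gamma_s-vh_s-\frac{u^2}2\Big(\frac{1-e^{-vh_s}}v\Big)^2 .$$

For $k\ge2$ its cumulants are $\kappa_k=\sum_s\{2^{k-3}k!\,\alpha_s^2\gamma_s^{k-2}+2^{k-1}(k-1)!\,\gamma_s^k\}$. Expanding in $h_s=O(\eta)$ gives

$$\kappa_1=-\frac\vartheta2+\frac\tau{12}+O(\eta^2),\qquad\kappa_2=\vartheta-\frac\tau2+O(\eta^2),\qquad\kappa_3=\tau+O(\eta^2),\qquad\kappa_4+\kappa_6=O(\eta^2).$$

Let $|G^{(k)}(x)|\le C(1+|x|)$ for $1\le k\le6$, and let $Z\sim\mathcal N(-\vartheta/2,\vartheta)$. We claim that

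$$\mathbf EG(L)=\mathbf EG(Z)+\frac\tau{12}\mathbf E(2G'''-3G''+G')(Z)+O(\eta^2). \tag{12}$$

Each summand of $L$ is normal or an affine image of a noncentral $\chi^2$ variable, so $L$ is infinitely divisible. By the cumulant bounds, its Lévy measure $\nu$ satisfies $\int|x|^3d\nu=O(\eta)$ and $\int(x^4+x^6)\,d\nu=O(\eta^2)$. Let $L_t$ be the associated Lévy process at time $t$ plus an independent $\mathcal N((1-t)\kappa_1,(1-t)\kappa_2)$ variable. Then

$$\frac d{dt}\mathbf EG(L_t)=\mathbf E\int\Big\{G(L_t+x)-G(L_t)-xG'(L_t)-\frac{x^2}2G''(L_t)\Big\}\,d\nu=\frac{\kappa_3}6\mathbf EG'''(L_t)+O(\eta^2).$$

The first equality, applied to $G'''$, shows that $\mathbf EG'''(L_t)=\mathbf EG'''(L_0)+O(\eta)$. Integrating over $t\in[0,1]$ and expanding in the mean and variance of the normal variable $L_0$ proves (12).

Under $\omega_j=1$, the variable $-L$ has the same form with $-h$ in place of $h$. So (12) holds for it with $-\tau$.

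Let $S_j$ be minus the logarithm of the posterior probability of the true $\omega_j$ in $\tilde{\mathcal E}^{n'}$, and let $S_j'$ be its analogue in the regression. With $t=\log(p/(1-p))$, we have $S_j=\log(1+e^{L+t})$ if $\omega_j=0$, and $S_j=\log(1+e^{-L-t})$ otherwise. The Gaussian expectations in (12) are Lipschitz in $\vartheta$. Hence (11) gives

$$|\mathbf Eg(S_j)-\mathbf Eg(S_j')|\le C\varepsilon\qquad\text{if }\ |g^{(k)}(x)|\le1+|x|\ \text{ for }1\le k\le6. \tag{13}$$

For the mean, (12) reads $\mathbf ES_j=\Psi(\vartheta)+\tau\Theta(\vartheta)+O(\eta^2)$, and we can identify both functions. Let $q$ be the posterior probability of $\omega_j=1$ in the Gaussian testing problem with parameter $\vartheta$. For $G(x)=\log(1+e^{x+t})$ we have

$$G'=q,\qquad G''-G'=-q^2,\qquad2G'''-3G''+G'=q^2(4q-3).$$

For $\omega_j=1$, replace $q$ by $1-q$ and $\tau$ by $-\tau$. Weighting the two cases by $1-q$ and $q$, we obtain

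$$\Psi'(\vartheta)=-\tfrac12\mathbf E\,q(1-q),\qquad\Theta(\vartheta)=\tfrac1{12}\mathbf E\,q(1-q)(2q-1).$$

As $\vartheta\to0$ we have $q\to p$. So for a sufficiently small fixed $b$, $\Theta(\vartheta)$ has the sign of $2p-1$ and is bounded away from zero. By (11) and the choice of $p$, the two leading contributions below cannot cancel:

$$\mathbf ES_j-\mathbf ES_j'=\Psi(\vartheta)-\Psi(\vartheta')+(\tau-\tau')\Theta(\vartheta)+o(\varepsilon)\ge c\varepsilon . \tag{14}$$

*The decision problem.* Fix $x\in\mathbf R$. The statistician chooses a list $A\subset\{0,1\}^K$ with $|A|\le e^x$ and gains $\mathbf 1\{\omega\in A\}-e^{-x}|A|\in[-1,1]$. The Bayes list consists of the points with posterior probability above $e^{-x}$.

Put $S=\sum S_j$ and $S'=\sum S_j'$, and let $\zeta$ be an independent standard exponential variable. The Bayes gain is $\mathbf E(1-e^{S-x})_+=\mathbf P(S+\zeta\le x)$. Writing $\delta$ for the deficiency in the lemma, we get $\mathbf P(S'+\zeta\le x)-\mathbf P(S+\zeta\le x)\le2\delta$ for all $x$. Thus for any smooth distribution function $g$,

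$$\mathbf Eg(S+\zeta)-\mathbf Eg(S'+\zeta)\le2\delta . \tag{15}$$

Take for $g$ the normal distribution function with mean $\mathbf ES$ and standard deviation $D=\sqrt K+K\varepsilon$. We exchange the summands one at a time, as in Lindeberg's method. With all variables independent, put

$$T_j=\zeta+\sum_{i<j}S_i+\sum_{i>j}S_i',\qquad g_j(x)=\mathbf Eg(T_j+x).$$

The summands have bounded second moments, so (13) gives $\mathbf E(T_j-\mathbf ES)^2\le CD^2$. Hence $g_j'(0)\ge c/D$. The derivatives of $g_j(x)-xg_j'(0)$ of orders 1 to 6 are bounded by $C(1+|x|)/D^2$. By (13) and (14), the left side of (15) is at least

$$K\varepsilon\Big(\frac cD-\frac C{D^2}\Big)\ge c\min\{1,\sqrt K\varepsilon\}.\qquad■$$

*Proof of the lower bounds in Theorem 1.* If $N<n^{1/(2\beta)}$, Lemma 5 gives a constant lower bound. Otherwise Lemma 6 with $n'=n$ accounts for the last two terms of (3), and Lemma 5 for the first when $N\le n/2$. When $N>n/2$, the first term is dominated by the others. This settles $\tilde{\mathcal E}^n$.

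For $\mathcal E^n$ and $a\ne1/3$ take $n'=n+\lceil\sqrt n\rceil$. By (9), $\delta(\tilde{\mathcal E}^{n'},\mathcal E^n)\le Cn^{(1-2\beta)/4}=o(\rho)$. Since $\sqrt K\varepsilon\ge c\rho$, the triangle inequality transfers Lemma 6 to $\delta(\mathcal E^n,\mathcal R_a^{n,N})$. ■

## 6 The cube root transform

It remains to remove $\rho$ from (10) for $\tilde{\mathcal E}^n$ and $a=1/3$. If $N\ge\sqrt{nK}$, then $\rho\le N\sqrt K/n$. If $N\le\sqrt{nK}$ and $\beta\le1$, then $\sqrt nN^{-\beta}\ge cK^{1/2-\beta^2}\ge c\rho$. So we may assume

$$\beta>1,\qquad n^{1/(2\beta)}\le N\le\sqrt{nK}. \tag{16}$$

In particular $N\le n^{2/3-\epsilon}$ for some $\epsilon=\epsilon(\beta)>0$.

Let $\Gamma^{n,d}$ be the experiment given by independent $X_\lambda=f(\lambda)G_\lambda$, $\lambda\in\Lambda_d$, where $G_\lambda$ is gamma distributed with shape $n/(2d)$ and scale 1. By sufficiency, $\Gamma^{n,n}$ is equivalent to $\tilde{\mathcal E}^n$.

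**Lemma 7** *Under (16), $\Delta(\Gamma^{n,n},\Gamma^{n,N})\le C\sqrt nN^{-\beta}$.*

This too is proved in the appendix.

*Proof of the upper bound in Theorem 1 for $a=1/3$.* By sufficiency we may add the observations at $\pm\lambda$ in $\Gamma^{n,N}$. This gives variables $f(\lambda)G$, $\lambda\in\Lambda_N^+$, with $G$ of shape $k=n/N$. Put $k'=k-1/3$ and $\zeta=3\sqrt k\{(G/k')^{1/3}-1\}$. Then

$$3(fG/k')^{1/3}=\psi_{1/3}(f)+k^{-1/2}f^{1/3}\zeta .$$

This is model (1) with $\zeta$ in place of $\xi$. With $x=z/(3\sqrt k)$, the log-density of $\zeta$ at $z$ equals, up to a constant,

$$3k'\log(1+x)-k'\{(1+x)^3-1\}=-\frac{z^2}2+\frac1k\Big(\frac{z^2}6-\frac{z^4}{108}\Big)+O\Big(\frac{1+|z|^5}{k^{3/2}}\Big),\qquad|z|\le k^{1/5}.$$

The probability outside this range is smaller than any power of $1/k$.

We remove the term of order $1/k$ by a Cornish–Fisher correction. Let $\phi$ be the standard normal density, and let $P$ be a polynomial of degree at most 3 whose coefficient norm $|P|$ is small. The square root of the density of $\xi+P(\xi)$ is

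$$\sqrt{\phi(z)}\,\{1+\tfrac12(zP(z)-P'(z))\}$$

up to $O(|P|^2)$ in $L_2$. This follows by a change of variables and Taylor's formula on $|\xi|\le|P|^{-1/5}$, since the complement has probability smaller than any power of $|P|$.

For $U(z)=(15z-z^3)/108$ we have $zU-U'=z^2/6-z^4/108-5/36$. Hence the Hellinger distance satisfies

$$H\big(\mathcal L(\zeta),\mathcal L(\xi+P(\xi))\big)\le C\big(|P-U/k|+k^{-3/2}\big). \tag{17}$$

This holds for every $P$ of degree at most 3, because it is trivial unless the right side is small.

Given $g\in\Sigma$, write an observation of $\mathcal R_{1/3}^{n,N}$ in the form (6), that is, $y=\mu+e^{h/3}\xi$ with $\mu=3\sqrt k(e^{h/3}-1)$. Then

$$y+U(y)/k=\mu+e^{h/3}(\xi+P(\xi)),\qquad P(z)=e^{-h/3}U(\mu+e^{h/3}z)/k ,$$

and $|P-U/k|\le C(k^{-1/2}|h|+k^{1/2}|h|^3)$.

The map $y\mapsto y+U(y)/k$ is increasing on $[-\sqrt k,\sqrt k]$. Extend it from there to an increasing bijection of $\mathbf R$. For $|h|\le1/4$ the modification matters with probability at most $Ce^{-ck}$, and for $|h|>1/4$ our bound on $|P-U/k|$ makes (17) trivial.

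Apply this bijection to each observation, and let $w=1+\|f-g\|_4/\eta$. By (17) and Lemma 1, the Hellinger distance to the gamma data is at most

$$C\Big(\sum_s\big(k^{-3}+k^{-1}h_s^2+kh_s^6\big)\Big)^{1/2}\le Cw^3\Big(\frac{N^2}{n^{3/2}}+\frac{N\sqrt K}n+\rho^2\Big).$$

Here we used $\sum kh_s^6\le n\|h\|_\infty^2\|h\|_{4,d}^4$. By (16), the first term on the right is at most the second. Lemma 2 applies to each half of either experiment; for the gamma data we use $fG/k$. So Lemma 3, used in both directions, gives

$$\Delta(\Gamma^{n,N},\mathcal R_{1/3}^{n,N})\le C(N\sqrt K/n+\rho^2).$$

If $N\ge K^{3/2}$, then $\rho^2\le N\sqrt K/n$. Otherwise $\sqrt nN^{-\beta}\ge cK^{(1-\beta)/2}\ge c\rho^2$. Lemma 7 completes the proof. ■

## 7 Appendix

*Proof of Lemma 4.* Denote the expression in braces by $\epsilon$. We may assume it is smaller than a constant depending on $v_0$. Products of vectors are taken coordinatewise.

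*The flow.* Let $\mathcal D=\bigcup_{j\ge1}\mathcal D_j$, and let $\mathcal M$ consist of the maximal blocks of $\mathcal D\cup\mathcal D_0$. These partition $\{1,\dots,d\}$, and there are at most $\log_22d$ of them. Put $e_J=|J|^{-1/2}\mathbf 1_J$. For $J\in\mathcal D$ let $\chi_J$ be the Haar vector, equal to $e_J$ on the left half of $J$ and to $-e_J$ on the right half. With $A_J=\langle y,e_J\rangle$ and $D_J=\langle y,\chi_J\rangle$, define

$$V(y)=\sum_{J\in\mathcal D}|J|^{-1/2}\big\{(D_J^2-1)e_J-A_JD_J\chi_J\big\}.$$

The planar field $(D^2-1,-AD)$ is the Nosé–Hoover thermostat of molecular dynamics; see Hoover (1985). Direct computation gives

$$\operatorname{div}V=\langle y,V\rangle=-\sum_{J\in\mathcal D}|J|^{-1/2}A_J .$$

Hence the flow $\Phi_t$ of $V$ exists for all times and preserves the standard Gaussian measure.

Write $u=\sqrt I\cos\theta$ and $\sqrt2v=\sqrt I\sin\theta$ with $|\theta|\le\pi/2$. Take $\Phi=\Phi_T$ with $T=\theta/\sqrt2$, so that $|T|\le\pi v_0/(2\sqrt I)$. For $t$ between $0$ and $T$ consider the densities

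$$p_t(y)\propto\exp\Big\{-\tfrac12|y|^2+\langle b,y\rangle+\tfrac12\langle c,y^2\rangle\Big\},\qquad b=\sqrt I\cos(\theta-\sqrt2t)\,h,\quad c=\sqrt{2I}\sin(\theta-\sqrt2t)\,h .$$

Then $\dot b=c$ and $\dot c=-2b$. Also $c$ is a multiple of $h$ by a factor of size at most $2v_0$, so $|c|_\infty\le1/2$. Under $p_t$ we have $y=\mu+z$, where $|\mu_s|\le2|b_s|$ and the $z_s$ are independent centered normal variables with variances at most 2. By (4), $p_0$ is within $C\sqrt I|h|_4^2$ of $P_h^{u,v}$, while $p_T$ is the density of $P_h^{\sqrt I,0}$.

Put $R=(\partial_tp_t+\operatorname{div}(p_tV))/p_t$, which has mean zero under $p_t$. Differentiating $p_t(\Phi_ty)\det\Phi_t'(y)$ in $t$ shows that

$$\|\Phi_Tp_0-p_T\|_{TV}\le\frac{|T|}2\sup_t\operatorname{sd}(R),$$

where $\operatorname{sd}$ is the standard deviation under $p_t$. It therefore suffices to prove $\operatorname{sd}(R)\le C\sqrt I\,\epsilon$.

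*The residual.* Up to an additive constant, $R=\langle b,V-y^2\rangle+\langle cy,V+\mathbf 1\rangle$. Telescoping over the dyadic partitions gives

$$y^2=\sum_{\mathcal M}\frac{A_J^2e_J}{|J|^{1/2}}+\sum_{\mathcal D}\frac{D_J^2e_J+2A_JD_J\chi_J}{|J|^{1/2}},\qquad\mathbf 1=\sum_{\mathcal M}\frac{e_J}{|J|^{1/2}}+\sum_{\mathcal D}\frac{e_J}{|J|^{1/2}} .$$

Thus $R=R_1-3R_2+R_3+\text{const}$, where

$$\begin{aligned}R_1&=\sum_{\mathcal M}\big\{|J|^{-1/2}\langle cy,e_J\rangle-\bar b_JA_J^2\big\},\\R_2&=\sum_{\mathcal D}|J|^{-1/2}\langle b,\chi_J\rangle A_JD_J,\\R_3&=\sum_{\mathcal D}|J|^{-1/2}\big\{D_J^2\langle cy,e_J\rangle-A_JD_J\langle cy,\chi_J\rangle\big\}.\end{aligned}$$

Terms belonging to disjoint blocks are independent. Within $\mathcal M$ and within each $\mathcal D_j$ we add variances, and across the levels $j$ we add standard deviations.

A term of $R_1$ has variance at most $C(I|h|_\infty^2+\sum_{s\in J}b_s^4)$. Hence $\operatorname{sd}(R_1)\le C\sqrt I\epsilon$.

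In $R_2$ we have $|J|^{-1/2}|\langle b,\chi_J\rangle|\le\omega_J(b)$. So the part that is quadratic in $z$ has standard deviation at most $C\Omega(b)\le C\sqrt I\epsilon$. The part that is linear in $z$ is $\langle z,w_1+w_2\rangle$, where

$$w_1=\sum_{\mathcal D}\langle b,\chi_J\rangle\bar\mu_J\chi_J,\qquad w_2=\sum_{\mathcal D}\langle b,\chi_J\rangle\langle\mu,\chi_J\rangle\chi_J^2 .$$

Let $Sb=(\sum\langle b,\chi_J\rangle^2\chi_J^2)^{1/2}$ be the dyadic square function and $\mu^*$ the dyadic maximal function. Then $|w_1|_2\le|Sb|_4|\mu^*|_4$ and $|w_2|_2\le|Sb|_4|S\mu|_4$. Both operators are bounded on $\ell_4$ with absolute constants, by the inequalities of Paley and Doob. Hence $|w_1+w_2|_2\le CI|h|_4^2\le C\sqrt I\epsilon$.

The $J$th term of $R_3$ vanishes when $c$ is constant on $J$, so we may replace $c$ by $c-\bar c_J$ in it. It is then $|J|^{-1/2}\omega_J(c)$ times a difference of two products of three linear forms in $y$, each with a unit coefficient vector supported in $J$. Such a product has variance at most

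$$C\Big(1+\Big(\sum_{s\in J}\mu_s^2\Big)^2\Big)\le C(1+|J|\,|\mu|_4^4).$$

Since $\Omega(h)\le1$, we get $\operatorname{sd}(R_3)\le C\Omega(h)(1+I|h|_4^2)\le C\sqrt I\epsilon$. ■

*Proof of Lemma 7.* Let $R$ be a large integer, chosen below, on which constants may depend. Put $L=\lfloor N/(2R)\rfloor$ and $\mathbf v(\lambda)=(\varphi_k(\lambda))_{0\le k<L}$, so that $|\mathbf v|^2\le2L$. For $d\in\{n,N\}$ consider the statistic

$$T_d=\sum_{\lambda\in\Lambda_d}X_\lambda\mathbf v(\lambda).$$

Up to normalization, $T_n$ consists of the first $L$ empirical covariances of the periodic process.

*Reduction to polynomials.* Replacing $f$ by a function $\tilde f$ with values in $[m/2,2M]$ changes the law in $\Gamma^{n,d}$ by at most $C\sqrt n\|f-\tilde f\|_{2,d}$, by Pinsker's inequality. First let $1/\tilde f$ be the Fourier sum of $1/f$ of degree less than $L$. For such $\tilde f$ the statistic $T_d$ is sufficient. By Lemma 1(b), $\Gamma^{n,d}$ is therefore within $C\sqrt nN^{-\beta}$ of the experiment generated by $T_d$.

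Next let $\tilde f$ be the Fourier sum of $f$ itself, at the same cost. It then suffices to prove

$$\|\mathcal L(T_n)-\mathcal L(T_N)\|_{TV}\le Cn^{-\beta} \tag{18}$$

when $f$ is a trigonometric polynomial of degree less than $L$ with values in $[m/2,2M]$.

*A smoothing inequality.* Let $T$ be defined like $T_d$, but with the smaller shape $k_0=n/(4Rd)$. We claim that for every $F$ with bounded derivatives and $|F|\le1$,

$$|\mathbf E\,\partial_zF(T)|\le C|z|\,(n^{-1/2}+L/n),\qquad z\in\mathbf R^L. \tag{19}$$

We integrate by parts in the manner of the Malliavin calculus. Index the grid points by $s$ and put

$$A=\sum_sX_s\mathbf v_s\mathbf v_s^\top,\qquad q_s=\mathbf v_s^\top A^{-1}z,\qquad Z=\sum_s(X_s/f_s-k_0)\mathbf v_s .$$

Then $\partial_zF(T)=\sum_sX_sq_s\,\partial F(T)/\partial X_s$. The gamma identity $\mathbf EX_s\,\partial U/\partial X_s=\mathbf E(X_s/f_s-k_0)U$, applied to $U=q_sF(T)$, gives

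$$\mathbf E\,\partial_zF(T)=\mathbf E\,F(T)\Big\{Z^\top A^{-1}z+\sum_sX_s(\mathbf v_s^\top A^{-1}\mathbf v_s)q_s\Big\}. \tag{20}$$

To bound $A^{-1}$, cut $\Lambda_d$ into $N$ blocks with evenly spaced end points. For large $R$, inequality (5) shows that any choice of one point per block satisfies $\sum(x^\top\mathbf v)^2\ge cN|x|^2$. Hence the least eigenvalue of $A$ is at least $cN$ times the least block sum of the $X_s$. Each block sum dominates $m/2$ times a gamma variable of shape at least $cn/N\ge cn^{1/3}$. The lower tail of the gamma law now gives $\mathbf E\|A^{-1}\|^j\le C_jn^{-j}$ for every fixed $j$.

By the Cauchy–Schwarz inequality, the sum in (20) is at most $2L\|A^{-1}\|^{3/2}(\sum X_s)^{1/2}|z|$ in absolute value. The expectation of this bound is at most $CL|z|/n$.

For the other term put $\bar A=\mathbf EA$, whose eigenvalues are at least $cn$, and write

$$Z^\top A^{-1}z=Z^\top\bar A^{-1}z+Z^\top A^{-1}(\bar A-A)\bar A^{-1}z .$$

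By independence, $\operatorname{Cov}Z=k_0d\,\mathrm{Id}$, $\mathbf E|Z|^4\le C(nL)^2$ and $\mathbf E|(A-\bar A)x|^2\le CnL|x|^2$. By Hölder's inequality, the two parts have absolute expectations at most $C|z|/\sqrt n$ and $CL|z|/n$. This proves (19).

For $|z|\le C\sqrt L$, the right side of (19) is at most $Cn^{-\epsilon_1}$. Here $\epsilon_1>0$ depends only on $\beta$, because $L\le n^{2/3-\epsilon}$.

*Matching moments.* The vector $T_d$ is infinitely divisible without drift. Its Lévy measure is given by

$$\int F\,d\nu_d=\frac n{2d}\sum_{\lambda\in\Lambda_d}\int_0^\infty F(xf(\lambda)\mathbf v(\lambda))\,e^{-x}\frac{dx}x .$$

For $1\le j\le R$ the entries of $(f\mathbf v)^{\otimes j}$ are trigonometric polynomials of degree less than $N$. Both grids integrate these exactly, so $\nu_n$ and $\nu_N$ have the same moments of orders $1,\dots,R$.

Let $T(t)$, $0\le t\le1$, have Lévy measure $(1-t)\nu_n+t\nu_N$ and no drift. For smooth compactly supported $F$ with $|F|\le1$,

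$$\frac d{dt}\mathbf EF(T(t))=\int\mathbf E\{F(T(t)+z)-F(T(t))\}\,(\nu_N-\nu_n)(dz).$$

One of the weights $t$ and $1-t$ is at least $1/2$. So $T(t)$ is a sum of $R$ independent copies of the vector $T$ in (19) and an independent remainder. Using one copy for each derivative, we obtain

$$\sup_{x,\lambda}\big|\mathbf E\,\partial^R_{f(\lambda)\mathbf v(\lambda)}F(T(t)+x)\big|\le Cn^{-R\epsilon_1}.$$

Expand the integrand by Taylor's formula. The terms of order less than $R$ cancel, and the remainder is at most $Cn^{1-R\epsilon_1}$. Taking $R\ge(1+\beta)/\epsilon_1$ and integrating over $t$ proves (18). ■
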